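# High-Dimensional Quantile Regression with Rough Densities: Minimum Signal Strength and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave regularization of a convolution-smoothed quantile loss selects the right variables at signal strength $\sqrt{\log p/n}$, provided the conditional density is Lipschitz and the model is sparse enough. We determine what happens when the density is only $\alpha$-Hölder, $0<\alpha\le 1/2$. Under arbitrary heterogeneity and an unknown sub-Gaussian design, the smallest signal at which an $s$-sparse support can be recovered is, up to logarithmic factors,
$$n^{-1/2}+(\sqrt s/n)^{(1+\alpha)/2}+(s/n)^{3/4}.$$
This is also the minimax rate for one coefficient among $s$ covariates. For polynomial-time procedures, assuming hardness of continuous learning with errors, the threshold is $n^{-1/2}+(s/n)^{(1+\alpha)/2}$ up to arbitrarily small powers of $n$. Convolution smoothing with a concave penalty attains it. For $\alpha<1/2$, the smoothing bias at bandwidth $\sqrt{s/n}$ is therefore a computational barrier and not a statistical one. The minimax procedure fits a surrogate population to the increments of the score and inverts it by multilevel unbiased estimation.

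## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) models one conditional quantile and leaves the rest of the conditional distribution free. With $p$ covariates of which $s$ matter, $\ell_1$-penalization estimates the coefficient vector at the rate $\sqrt{s\log p/n}$ (Belloni and Chernozhukov, 2011). Variable selection raises a finer question: how large must the nonzero coefficients be?

For concave penalties, Wang, Wu and Li (2012) required signals larger than $\max(s,\sqrt{\log p})/\sqrt n$, and Fan, Xue and Zou (2014) required $\sqrt{s\log p/n}$. Tan, Wang and Zhou (2022) reduced this to $\sqrt{\log p/n}$ by combining iterative reweighting with the convolution smoothing of Fernandes, Guerre and Horta (2021). Their selection theorem assumes a Lipschitz conditional density, a weak irrepresentable condition, and roughly $s\lesssim n^{3/8}$. Their analysis needs a bandwidth of at least $\sqrt{s\log p/n}$, and they regard the resulting bias as a price paid for smoothing.

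This leaves open whether other procedures must pay the same price. For an $\alpha$-Hölder density the bias at bandwidth $\sqrt{s/n}$ leads to the rate
$$\psi_{\rm poly}(n,s)=n^{-1/2}+(s/n)^{(1+\alpha)/2}.$$
There are reasons to expect this to be optimal. Estimation error itself blurs the residuals on the scale $\sqrt{s/n}$ (El Karoui and Purdom, 2018). Moreover, $\psi_{\rm poly}$ is the worst-case minimax rate for functionals of smoothness $1+\alpha$ of an $s$-dimensional Gaussian mean (Koltchinskii and Zhilova, 2021). Known bias reductions, such as higher-order kernels (He, Pan, Tan and Zhou, 2023) and the jackknife (Lin et al., 2024), require more smoothness.

In this paper we show that for $0<\alpha\le1/2$ the true threshold is
$$\psi(n,s)=n^{-1/2}+(\sqrt s/n)^{(1+\alpha)/2}+(s/n)^{3/4},$$
up to logarithms. No irrepresentable condition, independence assumption or knowledge of the design distribution is needed. We also show that $\psi_{\rm poly}$ is the threshold for polynomial-time procedures, under an assumption implied by the quantum hardness of worst-case lattice problems. For example, when $\alpha=1/5$, signals of nearly root-$n$ size can be selected up to $s=n^{1/3}$, but in polynomial time only up to $s=n^{1/6}$.

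The upper bound rests on one observation. Undoing the blur down to scale $\rho$ for a single observation $x$ inflates variance by about $\exp\{\|x\|_2^2/(n\rho^2)\}$. For an average over a known population, the inflation is governed by $\exp\{x^\top x'/(n\rho^2)\}$ with *independent* $x,x'$, and $x^\top x'$ is only of order $\sqrt s$. The true population is unknown, but any population that reproduces the local increments of the score can replace it.

Several tools are borrowed. Unbiased estimation of a band-limited approximation goes back to Lepski, Nemirovski and Spokoiny (1999). Our product estimator is a version of the Poisson estimator (Beskos et al., 2006), and its recursive use follows randomized multilevel Monte Carlo (Rhee and Glynn, 2015) and multilevel Picard iteration (E et al., 2021). One lower bound uses the classical testing radius $s^{1/4}/\sqrt n$ (Ingster and Suslina, 2003). The reduction uses rejection sampling as in Bruna et al. (2021), and a Gaussian decomposition as in Brakerski and Döttling (2020).

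Computational barriers have been studied for agnostic regression (Diakonikolas, Kane and Ren, 2023), contaminated responses (Diakonikolas et al., 2025, 2026), and heteroskedastic regression (Compton and Schramm, 2026). Those works concern prediction or recovery of the whole coefficient vector. In our model the whole vector is easy to estimate in $\ell_2$, and the gap appears in its individual coordinates.

Section 2 sets out the model, Section 3 the procedures, and Section 4 the results. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The largest Euclidean norm of at most $k$ coordinates of $z$ is $\|z\|_{(k)}$, so $\|z\|_{(mk)}\le\sqrt m\|z\|_{(k)}$. Vectors restricted to a set of coordinates are padded with zeros. We put $L=\log(np)$, $z_\tau=\Phi^{-1}(\tau)$, $\phi_\tau(t)=\phi(t+z_\tau)$ and $\Phi_\tau(t)=\Phi(t+z_\tau)$. Constants $c,C$ depend only on the fixed parameters of Section 2.1, and $n$ is always sufficiently large.

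## 2 Sparse quantile regression: rough densities and convolution smoothing

### 2.1 The model

We observe $n$ independent copies of $(y,x)$, where $x\in\mathbb R^p$, $x_1\equiv1$, and
$$y=x^\top\beta^*+\varepsilon,\qquad P(\varepsilon\le0\mid x)=\tau .$$
Fix $\tau\in(0,1)$ and $\alpha\in(0,1/2]$.

**(B1)** The conditional density of $\varepsilon$ satisfies $f(0\mid x)\ge f_l$, $f(t\mid x)\le f_u$ and $|f(t\mid x)-f(t'\mid x)|\le f_\alpha|t-t'|^\alpha$ for all $t,t'$.

**(B2)** $E(xx^\top)\succeq\gamma_0I$, and $(E|u^\top x|^q)^{1/q}\le\upsilon\sqrt q\,\|u\|_2$ for all $u$ and all $q\ge1$.

We take $0<f_l\le\phi(z_\tau)/2$, $f_u,f_\alpha\ge1$, $0<\gamma_0\le1$ and $\upsilon\ge2$, so that the model contains the standard Gaussian linear model and small perturbations of its error density.

Let $S={\rm supp}(\beta^*)$. The sparse class $\mathcal P(p,s,a)$ consists of the laws satisfying (B1) and (B2) with $|S|\le s$ and $\min_{j\in S}|\beta_j^*|\ge a$. The dense class $\mathcal P(s)$ has $p=s$ and no restriction on $\beta^*$. Throughout, for fixed $\kappa<1$ and $D\ge1$,
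$$1\le s\le\min(p,n^\kappa),\qquad \log p\le D(\log n)^D .$$

### 2.2 Convolution smoothing and a preliminary estimator

Let $K$ be the probability density proportional to $\{\sin(t/4)/t\}^4$, with distribution function $\bar K$, and put $K_h=K(\cdot/h)/h$. This kernel is symmetric, has a finite second moment, and has Fourier transform supported in $[-1,1]$.

We split the sample in half. Let $\hat G_h(b)$ be the average of
$$x_i\{\bar K((x_i^\top b-y_i)/h)-\tau\}$$
over the first half. This is the gradient of the smoothed quantile loss. Put
$$G_h=E\hat G_h,\qquad G(b)=E[x\{1(y\le x^\top b)-\tau\}],\qquad J^*=E\{f(0\mid x)xx^\top\}.$$
Taylor's formula, the symmetry of $K$ and (B1)–(B2) give
$$\|G_h(b)-G(b)\|_2\le Ch^{1+\alpha},\qquad \|G(b)-J^*(b-\beta^*)\|_2\le C\|b-\beta^*\|_2^{1+\alpha}.\tag{2.1}$$

Let $\tilde\beta$ retain the $s$ largest coordinates, in absolute value, of the $\ell_1$-penalized quantile regression estimator, computed on the first half with penalty level $L/\sqrt n$. Define
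$$k_0=\lceil1/(2\alpha)\rceil,\qquad R=L^{k_0+2}\sqrt{s/n},\qquad r_*=R/\sqrt s+(R/s^{1/4})^{1+\alpha}+R^{3/2}.$$
Then $R\to0$ and $r_*\le L^C\psi(n,s)$.

## 3 Algorithms

All procedures may use $s$ and the constants of the model.

### 3.1 A polynomial-time algorithm

Put $\eta=1/(2f_u\upsilon^2)$, $c_*=\eta f_l\gamma_0$ and $\lambda=4R/\sqrt s$. Let $T$ be the odd function with
$$T(t)=\min\{t,(1+c_*)(t-\lambda)_+\},\qquad t\ge0,$$
applied coordinatewise. This is the proximal map of a minimax concave penalty (Zhang, 2010). In the dense model, take $T$ to be the identity.

**Algorithm 1.** Starting from $\tilde\beta$, repeat $b\leftarrow T\{b-\eta\hat G_R(b)\}$ for $\lceil L^2\rceil$ steps. Return $b$ and, for selection, the set $\{j:|b_j|>a/2\}$.

### 3.2 A surrogate population

Let $\mathcal H$ be the class of maps
$$H(b)=E_Q\Big[x\int_0^{x^\top b}g(t,x)\,dt\Big]$$
in which the design law $Q$ satisfies (B2), the function $g$ takes values in $[0,f_u]$ and is $\alpha$-Hölder in $t$ with constant $f_\alpha$, and
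$$J:=E_Q\{g(0,x)xx^\top\}\succeq(f_l\gamma_0/2)I.$$
Choose $H\in\mathcal H$ that minimizes, to within $1/n$,
$$\sup_{\|b\|_0\le2s,\ \|b\|_2\le R}\big\|H(b)-\hat G_{1/n}(\tilde\beta+b)+\hat G_{1/n}(\tilde\beta)\big\|_{(s)}.\tag{3.1}$$
A measurable choice is obtained by searching a countable subfamily that is dense for uniform convergence on this compact set. We do not need $(Q,g)$ to be close to the true design and density.

Write $H(b)=Jb+N(b)$, where
$$N(b)=E_Q\{x\varphi(x^\top b,x)\},\qquad \varphi(t,x)=\int_0^t\{g(u,x)-g(0,x)\}\,du .$$
Let $\varphi_\rho=\varphi*K_\rho$, with convolution in $t$, and define $N_\rho$ from $\varphi_\rho$ in the same way. Finally, put
$$\delta=\beta^*-\tilde\beta,\qquad \mu=-G(\tilde\beta).$$
We will show that $\mu\approx J\delta+N(\delta)$. Each fresh observation supplies the unbiased estimate $x\{\tau-1(y\le x^\top\tilde\beta)\}$ of $\mu$, which we call its score. The task is to remove $N(\delta)$.

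### 3.3 A multilevel Poisson algorithm

We condition on the first half of the sample. For a matrix $M$, set
$$\|M\|_\star=\|M\|_F+\|M\|_2/\vartheta,\qquad\vartheta=s^{-1/2}+R^{2\alpha}.$$

A *$(\mathsf c,\mathsf v)$-sampler* for a vector $b$ is a randomized procedure that reads at most $\mathsf c$ fresh observations in expectation and returns $\zeta$ with $E\zeta=b$ and $\|E\zeta\zeta^\top\|_\star\le\mathsf v$. The number of observations read depends only on auxiliary randomization, and separate calls are independent. We call $\mathsf{cv}$ the *price*. We use two operations.

*Sum.* Given $(\mathsf c_i,\mathsf v_i)$-samplers for vectors $b_i$, choose $i$ with probability $\pi_i\propto(\mathsf v_i/\mathsf c_i)^{1/2}$ and return $\zeta_i/\pi_i$. This is a sampler for $\sum_ib_i$ with price
$$\Big(\sum_i\pi_i\mathsf c_i\Big)\Big(\sum_i\mathsf v_i/\pi_i\Big)=\Big\{\sum_i(\mathsf c_i\mathsf v_i)^{1/2}\Big\}^2.\tag{3.2}$$

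*Poisson step at scale $\rho$.* Given a $(\mathsf c,\mathsf v)$-sampler for $b$, put $\Lambda=\mathsf v/(c_0\rho^2)$, where $c_0$ is a small constant. Draw $P\sim{\rm Poisson}(\Lambda)$ and independent outputs $\zeta_1,\dots,\zeta_P$. Return
$$\hat N=E_Q\Big[x\prod_{i=1}^P\Big(1+\frac{x^\top\zeta_i}{\Lambda}\,\partial_t\Big)\varphi_\rho(t,x)\Big|_{t=0}\Big].\tag{3.3}$$
This reads at most $\mathsf{cv}/(c_0\rho^2)$ observations in expectation. By Lemma A.3 it is unbiased for $N_\rho(b)$.

Now fix $A\supseteq{\rm supp}(\tilde\beta)$ with $|A|\le3s$, and let $B$ be $J_{AA}^{-1}$ padded with zeros. For $0\le j\le j_*:=\lceil\log_2s^{1/4}\rceil$, put $\rho_j=2^{-j}R$ and define the unobserved iterates
$$b_{0,j}=0,\qquad \nu_{k,j}=N_{\rho_j}(b_{k,j}),\qquad b_{k+1,j}=B(\mu-\nu_{k,j}).\tag{3.4}$$

**Algorithm 2.** Start with the trivial samplers for $b_{0,j}=0$. For $k=0,\dots,k_0-1$ and every $j$:

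1. Define $\hat\nu_{k,j}$ by applying the Poisson step at scale $\rho_j$ to the sampler for $b_{k,j}$.
2. Build a sampler for $b_{k+1,j}$ by applying the sum operation to
$$b_{k+1,j}=B\mu-B\nu_{k,0}-\sum_{i=1}^jB(\nu_{k,i}-\nu_{k,i-1}).\tag{3.5}$$
Here $\mu$ is sampled by one score and each $\nu$ by an independent call of the corresponding $\hat\nu$. The parameters $(\mathsf c,\mathsf v)$ are the deterministic bounds derived in Appendix A.

Finally, form $\hat\nu_{k_0,j_*}$ as in step 1. Return $\hat g=\hat\mu-\hat\nu_{k_0,j_*}$, where $\hat\mu$ averages $\lceil s/R^2\rceil$ fresh scores.

### 3.4 Estimation and selection

For a matrix $U$, let ${\rm med}(U\hat g)$ be the coordinatewise median over $\lceil16L\rceil$ runs of Algorithm 2. In the dense model, take $A=\{1,\dots,p\}$ and return $\hat\beta=\tilde\beta+{\rm med}(B\hat g)$. In the sparse model, put $a_0=C_1r_*$ for a large constant $C_1\ge1$ and proceed as follows.

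**Algorithm 3.** Initialize $A={\rm supp}(\tilde\beta)$ and $m=R$. While $m\ge a_0$:

1. Put $k=\lfloor m^2/a_0^2\rfloor$ and compute $z={\rm med}\{(I-JB)\hat g\}$ from fresh observations.
2. Let $\hat u$ minimize $\|z-(J-JBJ)u\|_{(2k)}$ over $k$-sparse $u$ supported outside $A$.
3. Add ${\rm supp}(\hat u)$ to $A$, update $B$, and halve $m$.

Return $\hat\beta=\tilde\beta+{\rm med}(B\hat g)$, computed from fresh observations, and $\hat S=\{j:|\hat\beta_j|>a_0/2\}$.

In either model, the procedure returns zero if it exhausts the second half of the sample.

## 4 Statistical theory

### 4.1 Removing the nonlinearity

The first result says that the surrogate is accurate at the true parameter.

**Proposition 4.1.** *Uniformly over laws satisfying (B1), (B2) and $|S|\le s$, the event*
$$\mathcal E=\big\{\|\delta\|_2\le R,\ \ \|\mu-H(\delta)\|_{(s)}\le CR^{3/2}\big\}$$
*has probability tending to one.*

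The second says that Algorithm 2 converts quantile regression into a linear problem with noise level $r_*$.

**Proposition 4.2.** *Condition on a first half for which $\mathcal E$ holds, and fix $A\supseteq{\rm supp}(\tilde\beta)$ with $|A|\le3s$. Given an unlimited stream of fresh observations, Algorithm 2 reads at most $Cn/L^4$ of them in expectation, and*
$$\|{\rm Cov}(\hat g)\|_2\le Cr_*^2,\qquad \|E\hat g-J\delta\|_{(s)}\le C\big(r_*+R^\alpha\|\beta^*_{A^c}\|_2\big).$$

### 4.2 Minimax rate and minimum signal strength

**Theorem 4.1.** *There is a constant $C$ such that the procedures of Section 3.4 satisfy the following with probability tending to one, uniformly over the stated classes.*

*(i) On $\mathcal P(s)$, $\ \|\hat\beta-\beta^*\|_\infty\le L^C\psi(n,s)$.*

*(ii) On $\mathcal P(p,s,a)$ with $a\ge L^C\psi(n,s)$, $\ \hat S=S$.*

Both statements are sharp up to logarithms.

**Theorem 4.2.** *There is a constant $c>0$ such that, with $a_n=c\,\psi(n,s)/(\log n)^2$, every coordinate $j$, every estimator $\hat\beta_j$ and every selector $\hat S$ satisfy*
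$$\sup_{\mathcal P(s)}P(|\hat\beta_j-\beta_j^*|\ge a_n)\ge0.4,\qquad \sup_{\mathcal P(p,s,a_n)}P(\hat S\ne S)\ge0.4 .$$
*This holds even when $(x_2,\dots,x_p)$ is known to be standard Gaussian.*

**Remark 4.1** (The three terms). The first term of $\psi$ is the parametric error. The second is the smoothing bias at the testing radius $s^{1/4}/\sqrt n$, which replaces the estimation radius $\sqrt{s/n}$. The third is the accuracy with which the local shape of the score can be learned.

### 4.3 The polynomial-time threshold

**Theorem 4.3.** *Both conclusions of Theorem 4.1 hold for Algorithm 1, with $\psi_{\rm poly}$ in place of $\psi$.*

For the converse we use the continuous learning with errors problem. One observes independent pairs $(a_i,t_i)\in\mathbb R^\ell\times(\mathbb R/\mathbb Z)$ with $a_i\sim N(0,I_\ell)$. Under the *null*, $t_i$ is uniform and independent of $a_i$. Under the *planted* law,
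$$t_i=\gamma\,a_i^\top u+e_i\pmod 1,$$
where $u$ is one uniformly random unit vector shared by all pairs, and the $e_i$ are independent $N(0,1/100)$ variables.

**(H)** For some efficiently computable sequence $1\le\gamma_\ell\le\ell$, no randomized algorithm running in time polynomial in $\ell$ distinguishes the two laws with advantage $1/4$ for all large $\ell$.

Bruna et al. (2021) show that such an algorithm for $\gamma=\sqrt\ell$ would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Gupte, Vafa and Vaikuntanathan (2022) give classical reductions from ordinary learning with errors. As usual in this literature, real numbers are handled to polynomially many bits.

**Theorem 4.4.** *Assume (H). Fix $\kappa\in(0,1)$, $\epsilon>0$ and a coordinate $j$, and let $s=\lfloor n^\kappa\rfloor$. In the sparse model, let $p\ge s$ be efficiently computable and polynomially bounded in $n$. No randomized polynomial-time procedure achieves either of the following with probability at least $3/4$, uniformly over the class and for all large $n$:*

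*(i) $|\hat\beta_j-\beta_j^*|\le n^{-\epsilon}\psi_{\rm poly}(n,s)$ on $\mathcal P(s)$;*

*(ii) $\hat S=S$ on $\mathcal P\big(p,s,n^{-\epsilon}\psi_{\rm poly}(n,s)\big)$.*

**Remark 4.2** (Critical sparsity). Let $s=n^\kappa$. The table gives the largest $\kappa$ for which signals of size $n^{-1/2+o(1)}$ can be selected, or a dense-model coefficient can be estimated with that error.

| Smoothness | All procedures | Polynomial time, under (H) |
|---|---|---|
| $0<\alpha\le1/5$ | $2\alpha/(1+\alpha)$ | $\alpha/(1+\alpha)$ |
| $1/5\le\alpha\le1/2$ | $1/3$ | $\alpha/(1+\alpha)$ |

The gap in sparsity is quadratic for $\alpha\le1/5$ and closes at $\alpha=1/2$.

## 5 Discussions

For densities of Hölder order at most $1/2$, convolution smoothing with a concave penalty has the best exponent available in polynomial time, under (H). Below order $1/2$ it is polynomially suboptimal once $\kappa>\alpha/(1+\alpha)$. Neither statement conflicts with the results of Tan, Wang and Zhou (2022), who assume a fixed Lipschitz constant.

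The procedure of Section 3.4 establishes what is statistically possible and is not proposed for practical use. We have not determined the exact logarithmic factors. The endpoint $\alpha=0$ is also outside our upper bound, because the depth $k_0$ of the recursion diverges as $\alpha\downarrow0$.

## Appendix A. Proofs of results in Section 4.1

We use three lemmas, proved in Appendix D.

**Lemma A.1.** *With probability at least $1-CL^{-1/2}$, $\ \|\tilde\beta-\beta^*\|_2\le CL\sqrt{s/n}$.*

**Lemma A.2.** *For each $h\in[1/n,1]$, with probability at least $1-C/n$,*
$$\sup_{\|b\|_0\le3s,\ \|b-\beta^*\|_2\le2R}\big\|(\hat G_h-G_h)(b)-(\hat G_h-G_h)(\beta^*)\big\|_{(s)}\le CR^{3/2}.$$

**Lemma A.3.** *For every $H\in\mathcal H$ and $0<\rho\le1$,*
$$\begin{gathered}\|N_\rho(b)-N(b)\|_2\le C\rho^{1+\alpha},\qquad \|\nabla N_\rho(b)\|_2\le C(\|b\|_2+\rho)^\alpha,\\ \|N(b)-N(b')\|_2\le C(\|b\|_2+\|b'\|_2)^\alpha\|b-b'\|_2 .\end{gathered}\tag{A.1}$$
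*If $c_0$ is small enough, the Poisson step (3.3), applied to a sampler for $b$ with $M=E\zeta\zeta^\top$, satisfies $E\hat N=N_\rho(b)$ and*
$${\rm Cov}(\hat N)=\nabla N_\rho(b)\,\frac M\Lambda\,\nabla N_\rho(b)^\top+\mathcal R,\qquad\|\mathcal R\|_F\le C\rho^{2+2\alpha}.\tag{A.2}$$

### A.1 Proof of Proposition 4.1

Work on the events of Lemmas A.1 and A.2, with $h=1/n$. Then $\|\delta\|_2\le R$.

The map $H^*(b)=G(\tilde\beta+b)-G(\tilde\beta)$ has the form required in Section 3.2, with the true design and $g(t,x)=f(t-x^\top\delta\mid x)$. Its matrix $J$ differs from $J^*$ by at most $CR^\alpha$, so $H^*\in\mathcal H$.

By Lemma A.2 and (2.1), the criterion (3.1) at $H^*$ is at most $CR^{3/2}$. The same is then true at the fitted $H$. Evaluate both criteria at the $2s$-sparse vector $\delta$, and use $H^*(\delta)=\mu$. ∎

### A.2 Proof of Proposition 4.2

Constants may depend on $k_0$. On $\mathcal E$ we have $\|B\mu\|_2\le C\|\mu\|_{(s)}\le CR$. Since $N(0)=0$, induction on $k\le k_0$ in (3.4), using (A.1), gives
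$$\|b_{k,j}\|_2\le CR,\qquad\|\nu_{k,j}\|_2\le CR^{1+\alpha},\qquad\|\nu_{k,j}-\nu_{k,j-1}\|_2\le C\rho_j^{1+\alpha}.\tag{A.3}$$
For the last bound, observe that
$$\|\nu_{k,j}-\nu_{k,j-1}\|_2\le C\rho_j^{1+\alpha}+C\|b_{k,j}-b_{k,j-1}\|_2,$$
and that the final difference is zero for $k=0$ and is $-B(\nu_{k-1,j}-\nu_{k-1,j-1})$ otherwise.

**Step 1: cost.** We claim that the sampler for every $b_{k,j}$ has price at most $\mathsf p_k=C_kL^{2k}\sqrt s$, where $C_k\ge1$. For $k=0$, assign the trivial sampler the parameters $(1,\sqrt s)$.

Assume the claim for $k$. Then $\hat\nu_{k,j}$ reads at most $C\mathsf p_k/\rho_j^2$ observations in expectation. Since $\rho_j^{2\alpha}\le\vartheta$,
$$\rho_j^{2+2\alpha}(1+1/\vartheta)\le2\rho_j^2 .\tag{A.4}$$
Together with (A.2) and $\|M/\Lambda\|_\star\le c_0\rho_j^2$, this gives $\|{\rm Cov}(\hat\nu_{k,j})\|_\star\le C\rho_j^2$.

By (A.3) and (A.4), the outer product of the mean of $\hat\nu_{k,j}-\hat\nu_{k,j-1}$ also has $\star$-norm at most $C\rho_j^2$. This difference is therefore a $(C\mathsf p_k/\rho_j^2,\,C\rho_j^2)$-sampler. So is $\hat\nu_{k,0}$, with $j=0$. Multiplication by $B$ changes only the constants.

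The second-moment matrix of $B$ times one score has rank at most $3s$ and bounded operator norm. As $1/\vartheta\le\sqrt s$, this is a $(1,C\sqrt s)$-sampler for $B\mu$.

Thus (3.5) has at most $CL$ terms, each of price at most $C\mathsf p_k$. By (3.2), the claim holds for $k+1$.

Write $\rho=\rho_{j_*}\asymp R/s^{1/4}$. The expected number of observations read by Algorithm 2 is at most
$$C\mathsf p_{k_0}/\rho^2+\lceil s/R^2\rceil\le CL^{2k_0}s/R^2=Cn/L^4.$$

**Step 2: variance.** We have $\|{\rm Cov}(\hat\mu)\|_2\le CR^2/s$. In the last Poisson step, $\|M/\Lambda\|_2\le c_0\vartheta\rho^2$. By (A.1)–(A.3),
$$\|{\rm Cov}(\hat\nu_{k_0,j_*})\|_2\le CR^{2\alpha}\vartheta\rho^2+C\rho^{2+2\alpha}\le C\big\{R^2/s+(R^{2\alpha}\rho)^2+\rho^{2+2\alpha}\big\}.$$
Separating the cases $R^2\le\rho$ and $R^2>\rho$ gives $R^{2\alpha}\rho\le\rho^{1+\alpha}+R^2$. The right side is therefore at most $Cr_*^2$.

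**Step 3: bias.** Put $b_k=b_{k,j_*}$, $g_k=\mu-N_\rho(b_k)$ and $e_k=\|g_k-J\delta\|_{(s)}$, so that $E\hat g=g_{k_0}$. Since
$$g_k-J\delta=\{\mu-H(\delta)\}+N(\delta)-N_\rho(b_k),$$
we have $e_k\le Cr_*+CR^\alpha\|b_k-\delta\|_2$.

The matrix $BJ$ is the identity on vectors supported in $A$, and $\delta_{A^c}=\beta^*_{A^c}$. Hence
$$b_{k+1}-\delta=B(g_k-J\delta)+(BJ-I)\beta^*_{A^c}.$$
It follows that
$$e_{k+1}\le Cr_*+CR^\alpha\|\beta^*_{A^c}\|_2+CR^\alpha e_k .$$
Finally, $e_0\le CR$ and $R^{1+k_0\alpha}\le R^{3/2}$. Iterating $k_0$ times proves the bound. ∎

## Appendix B. Proofs of results in Section 4.2

### B.1 Proof of Theorem 4.1

Work on $\mathcal E$, and first suppose the stream of observations is unlimited. At most $CL$ medians are computed, so the expected number of observations read is at most $Cn/L^2$. By Markov's inequality, the second half of the sample suffices with probability tending to one.

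Suppose $\|U\|_2\le C$ and $U$ is determined by the past. Chebyshev's inequality for each run and Hoeffding's inequality for the median give
$$\|{\rm med}(U\hat g)-UE\hat g\|_\infty\le Cr_*,\tag{B.1}$$
except with conditional probability $pe^{-2L}$. We may therefore assume (B.1) for all the medians.

Whenever $A\supseteq S$, we have $BJ\delta=\delta$. Proposition 4.2 and (B.1) then give
$$\|\tilde\beta+{\rm med}(B\hat g)-\beta^*\|_\infty\le Cr_*.\tag{B.2}$$
This proves (i).

For (ii), note that $a_0\ge R/\sqrt s$. Round $t=0,1,\dots$ of Algorithm 3 therefore has $k\le4^{-t}s$, and $|A|\le3s$ throughout. We show that $\|\beta^*_{A^c}\|_2\le m$ at every round. This holds initially because $\|\delta\|_2\le R$.

Assume it at the current round. Since $a\ge a_0$, the vector $u=\beta^*_{A^c}$ is $k$-sparse. The matrix $\bar J=J-JBJ$ annihilates vectors supported in $A$. On $A^c$ it is a Schur complement of $J$, with smallest eigenvalue at least $f_l\gamma_0/2$. In particular, $(I-JB)J\delta=\bar Ju$.

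For any vector $e$ we have $\|(I-JB)e\|_{(2s)}\le C\|e\|_{(s)}$. Proposition 4.2 and (B.1) thus imply
$$\|z-\bar Ju\|_{(2k)}\le Cr_*\sqrt k+CR^\alpha m\le C(C_1^{-1}+R^\alpha)m .$$
By the definition of $\hat u$,
$$c\|\hat u-u\|_2^2\le(\hat u-u)^\top\bar J(\hat u-u)\le2\|\hat u-u\|_2\,\|z-\bar Ju\|_{(2k)} .$$
For large $C_1$ this yields $\|\hat u-u\|_2\le m/2$. The part of $u$ outside ${\rm supp}(\hat u)$ therefore has norm at most $m/2$, which completes the induction.

At termination $m<a_0$, so $A\supseteq S$. By (B.2), thresholding at $a_0/2$ recovers $S$ when $C_1$ is large. ∎

### B.2 Proof of Theorem 4.2

Let $(x_2,\dots,x_p)$ be standard Gaussian. Let $I$ be a set of $k=\max(s-2,0)$ indices different from $1$ and $j$.

For each term of $\psi$ we construct two mixtures of $n$-sample laws at total variation distance at most $0.1+o(1)$. Their coefficient vectors are supported in $I\cup\{j\}$, with $\beta_j^*=0$ under the first and $\beta_j^*=\theta$ under the second. Adding the known quantity $2\sum_{i\in I}x_i$ to $y$ makes all coefficients in $I$ exceed one. Both assertions then follow from Le Cam's two-point argument, applied to the construction with the largest $\theta$.

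For the first term, take errors with density $\phi_\tau$ and $\theta=c/\sqrt n$. The other two terms matter only if $k\ge(\log n)^2$, which we now assume.

Put $M_n=2\sqrt{\log n}$, and write $\bar t$ for $t$ clipped to $[-M_n,M_n]$. Our conditional laws will satisfy the model except on a set of $x$ of probability $O(n^{-2})$. On that set they can be redefined to have error density $\phi_\tau$. This changes the $n$-sample law by $O(1/n)$, so we work with the unmodified laws. Any density that differs from $\phi_\tau$ by a sufficiently small amount in supremum norm and $\alpha$-Hölder seminorm satisfies (B1) after centering at a $\tau$-quantile near zero.

**Step 1: the term $(\sqrt s/n)^{(1+\alpha)/2}$.** Put $\rho^2=c_1\sqrt k/n$ and $\theta=c_2\rho^{1+\alpha}/M_n$. Take a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and let
$$F_0(t\mid x)=\Phi_\tau(t)+A(x_j)\,\rho\,\chi(t/\rho).$$
With $Z$ an independent standard normal variable, choose the amplitude $A(x_j)$ so that
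$$E\{F_0(\theta\bar x_j+\rho\bar Z\mid x)\mid x_j\}=\tau.\tag{B.3}$$
The coefficient of $A$ in this linear equation is at least $c\rho$. The contribution of $\Phi_\tau$ differs from $\tau$ by at most $C(\theta M_n+\rho^2)$. Hence $|A|\le C(c_2\rho^\alpha+\rho)$. The density $f_0$ of $F_0$ therefore satisfies (B1) for small $c_2$. The first law is $y\mid x\sim F_0$, for which $\beta^*=0$.

For the second mixture, draw $v$ uniformly from $\{\pm\rho/\sqrt k\}^I$. Put
$$Z_v=x^\top v/\rho,\qquad T_v=\theta\bar x_j+\rho\bar Z_v,\qquad m_v=\tau-F_0(T_v\mid x).$$
Let $\chi_0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Give $y$ the conditional distribution function $F_0(t\mid x)+m_v\chi_0(t)$.

Since $|m_v|\le C|T_v|\le C\rho M_n\to0$, its density is admissible. Its $\tau$-quantile is $T_v$, which equals $\theta x_j+x^\top v$ unless clipping occurs.

Let $\mathcal L_v$ be the one-observation likelihood ratio with respect to the first law. Then
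$$E_0(\mathcal L_v\mathcal L_{v'})=1+E\Big[m_vm_{v'}\int(\chi_0')^2/f_0\Big].$$
The integral is a bounded function of $x_j$. Given $x_j$, the variables $m_v$ and $m_{v'}$ are centered by (B.3) and have variance at most $C\rho^2$. They are functions of standard normal variables with correlation $v^\top v'/\rho^2$. Their Hermite expansions bound their covariance in absolute value by $C|v^\top v'|$.

The chi-square divergence of the mixture is therefore at most
$$E\exp(Cn|v^\top v'|)-1=E\exp(Cc_1|S_k|/\sqrt k)-1,$$
where $S_k$ is a sum of $k$ independent signs. This is at most $0.01$ for small $c_1$.

**Step 2: an oscillating density.** Let $q(t)=W(t)\sin(2\pi t/w)$ with $w\to0$. We will use two windows:

- $W(t)=e^{-t^2/(2\rho^2)}$, with $\rho\to0$ and $w/\rho\to0$;
- $W=\phi_\tau$, with $z_\tau/w$ an integer.

In both cases $\int q=0$ and $|q|\le C\phi_\tau$. Two integrations by parts give
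$$\int_{-\infty}^tq=-\frac w{2\pi}W(t)\cos(2\pi t/w)+O\{w^2(\|W'\|_\infty+\|W''\|_1)\},$$
which is at most $-cw$ for $|t|\le w/8$.

Suppose $\theta M_n\le c_2w^{1+\alpha}$ with $c_2$ small. Then
$$\phi_\tau+A(x_j)q,\qquad A(x_j)=\frac{\tau-\Phi_\tau(\theta\bar x_j)}{\int_{-\infty}^{\theta\bar x_j}q},\tag{B.4}$$
is a density with $\tau$-quantile $\theta\bar x_j$, and $|A|\le C\theta M_n/w$. The Hölder seminorm of $Aq$ is at most $C|A|w^{-\alpha}\le Cc_2$, so the density is admissible.

Let $P_v^0$ and $P_v^1$ be the laws under which $y-x^\top v$ has conditional density $\phi_\tau$ and (B.4), respectively.

**Step 3: the term $(s/n)^{3/4}$.** Use the first window, with
$$\rho^2=c_1k/n,\qquad w=\rho/\log n,\qquad\theta=c_2w^{3/2}/M_n.$$
This is allowed because $\alpha\le1/2$, and it gives $|A|\le C\sqrt w$. Again let $v$ be uniform on $\{\pm\rho/\sqrt k\}^I$.

We pass from the $P_v^0$ mixture to the $P_v^1$ mixture by changing one observation at a time. Fix one such change, and let $\mathcal D$ denote the other $n-1$ observations. The total variation distance between the two consecutive mixtures is at most
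$$E\int|\bar q(y)|\,dy,\qquad \bar q(y)=E\{q(y-x^\top v)\mid\mathcal D,x\},$$
where $x$ is independent of $(v,\mathcal D)$. It suffices to show that this is $o(1/n)$, uniformly over the changes.

Let $P_*$ be the law under which $y\sim\phi_\tau$ is independent of $x$. Gaussian integration gives
$$\chi^2(P_v^0\|P_*)=Ee^{(x^\top v)^2}-1\le C\rho^2,\qquad \chi^2(P_v^1\|P_*)\le C(\rho^2+w\rho)\le C\rho^2.$$
For small $c_1$, the likelihood ratio of $\mathcal D$ given $v$, relative to $P_*^{n-1}$, thus has second moment at most $e^{k/16}$.

Let $v'$ be a further draw from the posterior given $\mathcal D$. If $\mathcal D$ were generated from $P_*^{n-1}$, then $v'$ would be independent of $v$, and Hoeffding's inequality would give $P(\|v-v'\|_2<\rho)\le e^{-k/8}$. By Cauchy–Schwarz, the actual probability is at most $e^{-k/32}$.

By Plancherel's identity and the Gaussian characteristic function,
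$$E\int\bar q^2=\frac1{2\pi}E\int|\hat q(\xi)|^2e^{-\xi^2\|v-v'\|_2^2/2}\,d\xi,\qquad|\hat q(\xi)|\le C\rho\, e^{-\rho^2(|\xi|-2\pi/w)^2/2}.$$
On the event $\|v-v'\|_2\ge\rho$, split the integral at $|\xi|=\pi/w$. We obtain
$$E\int\bar q^2\le Ce^{-k/32}+Ce^{-c\rho^2/w^2}\le Ce^{-c(\log n)^2}.$$
Jensen's inequality gives $E\int(1+y^2)^2\bar q^2\le C$. Applying Cauchy–Schwarz twice,
$$E\int|\bar q|\le C\Big\{E\int(1+y^2)\bar q^2\Big\}^{1/2}\le C\Big(E\int\bar q^2\Big)^{1/4}=o(1/n).$$
Since $\theta\asymp(s/n)^{3/4}/(\log n)^2$, the proof is complete. ∎

## Appendix C. Proofs of results in Section 4.3

### C.1 Proof of Theorem 4.3

Put $\xi=(\hat G_R-G_R)(\beta^*)$. By Lemma A.2, (2.1) and $\alpha\le1/2$, with probability tending to one,
$$\hat G_R(b)=\xi+J^*(b-\beta^*)+e(b),\qquad\|e(b)\|_{(2s)}\le CR^{1+\alpha},$$
for every $2s$-sparse $b$ within distance $2R$ of $\beta^*$.

Let $\bar\beta$ be supported in $S$ with $\bar\beta_S=\beta_S^*-(J^*_{SS})^{-1}\xi_S$. Put $\bar\xi=\xi+J^*(\bar\beta-\beta^*)$, which vanishes on $S$. Every coordinate of $\bar\beta-\beta^*$ and of $\bar\xi$ has the form $u^\top\xi$ for a fixed $u$ of bounded norm. Sub-Gaussian concentration gives, with probability tending to one,
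$$\|\bar\beta-\beta^*\|_\infty+\|\bar\xi\|_\infty\le C\sqrt{L/n}=o(\lambda).$$
The signal condition then implies $T(\bar\beta-\eta\bar\xi)=\bar\beta$.

Suppose $b$ is $2s$-sparse and $\|b-\bar\beta\|_2\le R$. By Lemma A.1, this holds for $\tilde\beta$. Write
$$b-\eta\hat G_R(b)=\bar\beta-\eta\bar\xi+w,\qquad w=(I-\eta J^*)(b-\bar\beta)-\eta e(b).$$
Then
$$\|w\|_{(2s)}\le(1-c_*)\|b-\bar\beta\|_2+CR^{1+\alpha}<2R.$$
A coordinate outside $S$ survives thresholding only if $|w_j|\ge\lambda/2=2R/\sqrt s$. Fewer than $s$ coordinates can do so, and the next iterate $b^+$ is $2s$-sparse. Since $T$ is $(1+c_*)$-Lipschitz,
$$\|b^+-\bar\beta\|_2\le(1+c_*)\|w\|_{(2s)}\le(1-c_*^2)\|b-\bar\beta\|_2+CR^{1+\alpha}\le R.$$

The induction continues, and the final iterate satisfies
$$\|b-\beta^*\|_\infty\le C(\sqrt{L/n}+R^{1+\alpha})\le L^C\psi_{\rm poly}(n,s).$$
Thresholding gives the selection claim. In the dense model the same argument applies with $S$ replaced by $\{1,\dots,p\}$, and no signal condition is needed. ∎

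### C.2 Proof of Theorem 4.4

If $\kappa\le\alpha/(1+\alpha)$, then $\psi_{\rm poly}\asymp n^{-1/2}$ and Theorem 4.2 applies. Assume otherwise.

Given an instance of dimension $\ell$, put $n=\ell^r$ for a fixed integer $r>\max(2/\epsilon,1/\kappa)$. Take $I$ and $k=s-2>\ell$ as in Appendix B.2. Choose $w$ between $\sqrt{k/n}/(40\gamma)$ and $\sqrt{k/n}/(20\gamma)$ with $z_\tau/w$ an integer, and put
$$\theta=c_2w^{1+\alpha}/M_n,\qquad\sigma^2=4\gamma^2w^2/k\le1/(100n).$$
Since $\gamma\le\ell$, we have $\theta>2n^{-\epsilon}\psi_{\rm poly}(n,s)$ for large $\ell$.

Define $A(\cdot)$, $P_v^0$ and $P_v^1$ by (B.4), with $W=\phi_\tau$. We map $4n$ input pairs to a sample whose law is within $o(1)$ of a mixture of $(P_v^0)^n$ under the null, and of $(P_v^1)^n$ under the planted law.

**Step 1: a Gaussian secret.** Draw $g\sim N(0,4\gamma^2I_k/k)$ and put $\varsigma=(\|g\|_2^2-\gamma^2)_+^{1/2}$. Extend each $a_i$ to $\bar a_i\in\mathbb R^k$ by independent standard normal coordinates, and add $\varsigma\bar a_{i,\ell+1}$ to $t_i$. Draw a Haar orthogonal matrix $O$, and let $Z$ have rows $z_i=O\bar a_i$.

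In the planted case,
$$t_i=z_i^\top\xi/w+e_i\pmod1,\qquad\xi=w\,O(\gamma u,\varsigma,0,\dots,0)^\top .$$
The matrix $Z$ is standard Gaussian and independent of $\xi$. The vector $\xi$ is rotation invariant, and its norm is $w\|g\|_2$ except with probability $o(1)$. At a cost of $o(1)$ in total variation, we may take $\xi\sim N(0,\sigma^2I_k)$.

Under the null the labels remain independent and uniform. In that case we introduce an independent $\xi\sim N(0,\sigma^2I_k)$ for the analysis only.

**Step 2: Gaussian responses.** With probability tending to one, $\|Z\|_2^2\le9n$, so $I-\sigma^2ZZ^\top\succeq I/2$. Draw $b\sim N\{(\log n)\mathbf 1,I_k\}$ and $\zeta\sim N(0,I_{4n})$, and set
$$y=Zb+(I-\sigma^2ZZ^\top)^{1/2}\zeta-z_\tau\mathbf 1 .$$
Form $x_i$ by placing $z_i$ in the coordinates $I$, and adding the intercept and independent standard normal coordinates.

Put $v=b+\xi$. Given $Z$, the vector
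$$\varepsilon^0:=y-Zv=-Z\xi+(I-\sigma^2ZZ^\top)^{1/2}\zeta-z_\tau\mathbf 1$$
has independent coordinates with density $\phi_\tau$.

Conditionally on $\xi$, the covariates, $\varepsilon^0$ and the $e_i$, the law of $v$ is $N\{(\log n)\mathbf 1+\xi,I_k\}$. This is within $\|\xi\|_2$ of $N\{(\log n)\mathbf 1,I_k\}$ in total variation, and $E\|\xi\|_2\le\sigma\sqrt k\to0$. At a further cost of $o(1)$, we may treat $v$ as independent of those variables. All its coordinates exceed one with probability tending to one.

**Step 3: rejection sampling.** Let $\varkappa=E\cos(2\pi e_1)>0$. Keep $(x_i,y_i)$ with probability
$$\frac12+\frac{A(x_{ij})}{2\varkappa}\sin\Big\{2\pi\Big(\frac{y_i-z_i^\top b}{w}-t_i\Big)\Big\},$$
which lies in $[0,1]$ because $A\to0$ uniformly.

Under the null, averaging over $t_i$ shows that each observation is kept with probability $1/2$, independently of the data. The retained observations follow $P_v^0$.

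In the planted case the phase equals $2\pi(\varepsilon_i^0/w-e_i)$ modulo $2\pi$. Averaging over $e_i$ gives the acceptance probability
$$\tfrac12\{1+A(x_{ij})\sin(2\pi\varepsilon_i^0/w)\}.$$
Its conditional mean given $x_i$ is $1/2$. The retained observations are therefore independent draws from $P_v^1$, given $v$.

In both cases at least $n$ observations are retained with probability tending to one. Output the first $n$.

**Step 4: the distinguisher.** After the modification on the clipping event described in Appendix B.2, both families belong to the stated classes. They have $\beta_j^*=0$ and $\beta_j^*=\theta$, respectively.

Given a procedure as in (i), declare "planted" when $\hat\beta_j>\theta/2$. Given one as in (ii), do so when $j\in\hat S$. The test runs in time polynomial in $\ell$ and has advantage at least $1/2-o(1)$, contradicting (H). ∎

## Appendix D. Proofs of auxiliary lemmas

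### D.1 Proof of Lemma A.1

We use the standard localization argument for convex losses. Let $\hat{\mathcal Q}$ and $\mathcal Q$ be the empirical and population check losses. For small $u$, (B1) and (B2) give
$$\mathcal Q(\beta^*+u)-\mathcal Q(\beta^*)\ge\tfrac12f_l\gamma_0\|u\|_2^2-C\|u\|_2^{2+\alpha}\ge c\|u\|_2^2.$$

Put $\lambda_0=L/\sqrt n$, $r=4\lambda_0\sqrt s/c$ and $\mathcal C=\{u:\|u\|_2\le r,\ \|u\|_1\le4\sqrt s\,r\}$. By symmetrization and the contraction inequality,
$$E\sup_{u\in\mathcal C}\big|(\hat{\mathcal Q}-\mathcal Q)(\beta^*+u)-(\hat{\mathcal Q}-\mathcal Q)(\beta^*)\big|\le C\sqrt s\,r\sqrt{L/n}.$$
The supremum is thus at most $\lambda_0\sqrt s\,r$ with probability at least $1-CL^{-1/2}$.

On that event, for $u\in\mathcal C$, the penalized objective at $\beta^*+u$ exceeds its value at $\beta^*$ by at least
$$c\|u\|_2^2+\lambda_0\|u\|_1-3\lambda_0\sqrt s\,r.$$
This is positive on the boundary of $\mathcal C$. By convexity, every minimizer lies in $\beta^*+\mathcal C$. Retaining the $s$ largest coordinates at most doubles the error. ∎

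### D.2 Proof of Lemma A.2

Fix an admissible $b$ and a unit vector $u$, and put
$$\Delta=\bar K\{(x^\top b-y)/h\}-\bar K(-\varepsilon/h).$$
Then $|\Delta|\le1$ and $E(|\Delta|\mid x)\le f_u|x^\top(b-\beta^*)|$. Hence $E|u^\top x\,\Delta|^m\le R\,C^mm!$ for $m\ge2$. By Bernstein's inequality, the centered average of $u^\top x\,\Delta$ is at most $C(\sqrt{Rt/n}+t/n)$ in absolute value, with probability at least $1-2e^{-t}$.

Let $u$ range over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. Let $b$ range over an $(n^3p)^{-1}$-net of the admissible set. The number of pairs is at most $e^{CsL}$. Taking $t=C'sL\le C'nR^2$ gives the bound $CR^{3/2}$ on the nets.

By Markov's inequality applied to the average of $\|x_i\|_2^2$, the map $\hat G_h-G_h$ is $Cn^2p$-Lipschitz with probability at least $1-1/n$. The discretization error is then at most $C/n\le CR^{3/2}$. ∎

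### D.3 Proof of Lemma A.3

**Derivative bounds.** All derivatives are in $t$. Since $\varphi'$ is $\alpha$-Hölder, $\varphi'(0,x)=0$ and $K$ is symmetric,
$$|\varphi_\rho-\varphi|\le C\rho^{1+\alpha},\qquad|\varphi'(t,x)|\le C|t|^\alpha,\qquad|\varphi_\rho'(t,x)|\le C(|t|+\rho)^\alpha .$$
Hölder's inequality and (B2) for $Q$ now give (A.1).

Next, $\varphi_\rho''=\varphi'*(K_\rho)'$ and $\int K'=0$, so $|\varphi_\rho''|\le C\rho^{\alpha-1}$. This function has spectrum in $[-1/\rho,1/\rho]$. By Bernstein's inequality for band-limited functions, each further derivative increases its supremum norm by at most the factor $1/\rho$. Thus
$$|\varphi_\rho^{(m)}(t,x)|\le C\rho^{1+\alpha-m}\qquad(m\ge2),\tag{D.1}$$
with $C$ independent of $m$. At $t=0$ the same bound holds for $m=0,1$. In particular, $\varphi_\rho(\cdot,x)$ equals its Taylor series.

**Integrability.** Let $e_m(x)$ be the $m$th elementary symmetric polynomial of the numbers $x^\top\zeta_i/\Lambda$, $i\le P$. Then $\hat N=E_Q\{x\hat\varphi(x)\}$, where
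$$\hat\varphi(x)=\sum_{m\ge0}\varphi_\rho^{(m)}(0,x)e_m(x).$$
By (D.1), this series is dominated by $C\prod_i\{1+|x^\top\zeta_i|/(\Lambda\rho)\}$. The second moment of this product over the Poisson sample is at most $\exp(C'\|x\|_2+c_0\|x\|_2^2)$ for some finite $C'$.

By (B2) and a $1/2$-net of the sphere, $E_Q\exp(2c_0\|x\|_2^2)$ is finite once $c_0$ is small in terms of $\upsilon$ alone. This justifies the interchanges of sums and expectations below. Only finiteness is needed here.

**Mean and covariance.** Fix $x,x'$, and write $t=x^\top b$, $t'=x'^\top b$ and $q=x^\top Mx'/\Lambda$. The Poisson generating function gives
$$E\prod_{i\le P}\Big(1+\frac{\omega\,x^\top\zeta_i}\Lambda\Big)\Big(1+\frac{\omega'x'^\top\zeta_i}\Lambda\Big)=\exp(\omega t+\omega't'+\omega\omega'q).$$
Comparing coefficients,
$$Ee_m(x)=\frac{t^m}{m!},\qquad E\{e_m(x)e_{m'}(x')\}=\sum_{r\le m\wedge m'}\frac{q^r}{r!}\,\frac{t^{m-r}}{(m-r)!}\,\frac{t'^{\,m'-r}}{(m'-r)!}.$$
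Summing the Taylor series yields $E\hat\varphi(x)=\varphi_\rho(x^\top b,x)$, so $E\hat N=N_\rho(b)$. It also yields
$${\rm Cov}(\hat N)=\sum_{r\ge1}\frac1{r!}E\Big[xx'^\top\varphi_\rho^{(r)}(x^\top b,x)\,\varphi_\rho^{(r)}(x'^\top b,x')\Big(\frac{x^\top Mx'}\Lambda\Big)^r\Big],\tag{D.2}$$
where $x$ and $x'$ are now **independent** draws from $Q$. The term $r=1$ is the first term of (A.2).

**The remainder.** For any matrix $U$, (B2) gives $E(x^\top Ux')^2\le4\upsilon^4\|U\|_F^2$. By duality, every square-integrable function $\mathcal K$ satisfies
$$\|E\{xx'^\top\mathcal K(x,x')\}\|_F\le2\upsilon^2\|\mathcal K\|_{L^2}.$$

Condition on $x'$ and apply (B2) to $x$. Then apply Minkowski's inequality to the sum of the squared coordinates of $Mx'$. This gives
$$\|x^\top Mx'\|_{L^{2r}}\le\upsilon\sqrt{2r}\,\big\|\,\|Mx'\|_2\big\|_{L^{2r}}\le2r\upsilon^2\|M\|_F .$$

Now use (D.1), $\|M\|_F/\Lambda\le c_0\rho^2$ and $r^r\le e^rr!$. For $r\ge2$, the $r$th term of (D.2) has Frobenius norm at most
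$$C\rho^{2+2\alpha}(2e\upsilon^2c_0)^r.$$
If $c_0\le1/(4e\upsilon^2)$, these terms sum to at most $C\rho^{2+2\alpha}$. ∎

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. *EUROCRYPT*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*. arXiv:2005.09595.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

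Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512.

E, W., Hutzenthaler, M., Jentzen, A. and Kruse, T. (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.* 2.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39.

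Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* 232.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* 57.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

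Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Stat. Soc. B* 84. arXiv:2109.05640.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.* 107.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
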